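# Global Continuation on the Delays in Nonlinear Optimal Control: Paths of Extremals for Almost Every Perturbation of the Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuation on the delays solves a delayed optimal control problem by following Pontryagin extremals from the non-delayed problem. Its known justification is local. We prove a global one for problems with fixed final time, a state delay, an additively entering delayed control, and a Lipschitz state history. The problem is either control-affine with strongly convex control cost and compact convex control set, or nonconvex and modified by an arbitrarily small continuous linear term in the cost. When the final state is free, for almost every small perturbation of the cost in a finite-dimensional family, an arc of extremals of finite length joins delay zero to the prescribed delays. A simplicial algorithm reaches these delays in $O(1/\varepsilon)$ expected steps at mesh $\varepsilon$, and the optimal extremal has bounded variation along the homotopy. Conjugate points and multiple solutions are allowed. We also prove global alternatives for terminal constraints and for bang-bang problems. The Lipschitz assumption is sharp: for every weaker modulus of continuity, there is a problem that no small linear perturbation of the cost repairs.

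## 1. Introduction

### 1.1. Delayed Optimal Control Problems

Fix $T>0$, a compact set $\Omega\subset\mathbb R^m$, and histories $\phi^1:[-T,0]\to\mathbb R^n$ and $\phi^2:[-T,0)\to\Omega$. For delays $\tau=(\tau^1,\tau^2)\in[0,T)^2$, consider
$$
\dot x(t)=f_1(t,x(t),x(t-\tau^1),u(t))+f_2(t,x(t),x(t-\tau^1),u(t-\tau^2)),\qquad t\in[0,T],\tag{1}
$$
with $u(t)\in\Omega$, $x=\phi^1$ on $[-T,0]$ and $u=\phi^2$ on $[-T,0)$. Problem $(\mathbf{OCP})_\tau$ is to minimize
$$
g(x(T))+\int_0^T\big(f^0_1+f^0_2-\langle\xi(t),u(t)\rangle-\langle\eta(t),x(t)\rangle\big)\,dt\tag{2}
$$
subject to $\psi(x(T))=a\in\mathbb R^k$. Here $f^0_i$ has the same arguments as $f_i$, and $k=0$ means that the final state is free. The additive structure is that of [7]. We call $\xi$ and $\eta$ *prices*. They are the only perturbations of the cost that we use, and the dynamics are never perturbed in our theorems.

### 1.2. Extremals of $(\mathbf{OCP})_\tau$

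Set $H_i(t,x,y,p,u)=\langle p,f_i\rangle-f_i^0$ and
$$
q(t)=(t,x(t),x(t-\tau^1),p(t)),\qquad H[t]=H_1(q(t),u(t))+H_2(q(t),u(t-\tau^2)).
$$
An *extremal* is a solution $(x,p,\lambda,u)$ of the normal form of the Maximum Principle [6, 7]. It satisfies (1), the terminal constraint, the adjoint equation
$$
\begin{aligned}
\dot p(t)&=-\partial_xH[t]-\mathbf 1_{[0,T-\tau^1]}(t)\,\partial_yH[t+\tau^1]-\eta(t),\\
p(T)&=D\psi(x(T))^{\top}\lambda-\nabla g(x(T)),
\end{aligned}\tag{3}
$$
and, for almost every $t$, the value $u(t)$ maximizes over $\Omega$ the function
$$
h(t,v)=H_1(q(t),v)+\mathbf 1_{[0,T-\tau^2]}(t)\,H_2(q(t+\tau^2),v)+\langle\xi(t),v\rangle .\tag{4}
$$
These equations contain both retarded and advanced terms. They define no flow, so an indirect method needs a guess of the whole extremal.

### 1.3. Continuation on the Delays

Bonalli, Hérissé and Trélat [7, 8] obtain this guess by increasing the delays gradually from zero. They prove in [7, 9] that optimal extremals depend continuously on the delays at a point where the optimal solution is unique and has a unique, normal lift, under further assumptions of convexity and on the optimal controls. This is a statement about limits. It does not provide a curve of extremals, and it does not apply once uniqueness is lost. Whether continuation can reach a prescribed delay was left open.

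Without delays, the classical global criterion assumes that no conjugate point and no abnormal minimizer occurs along the homotopy [22]; see also [11]. For systems of equations, Chow, Mallet-Paret and Yorke [13] removed such nondegeneracy assumptions by a random perturbation. Their argument uses Sard's theorem and needs a $C^2$ map. Its extensions treat piecewise smooth maps [2] or smooth the equations first [5].

This theory does not apply here. Already for $\dot x=u(t-\tau^2)$, the final state contains $\int_{-\tau^2}^0\phi^2$, which is merely Lipschitz in $\tau^2$. Control constraints destroy smoothness in the other variables. Moreover, a price on the state perturbs only half of the shooting equations.

### 1.4. Main Contribution and Paper Structure

We prove a probability-one theorem for continuation on the delays, and we determine the regularity of the state history that it requires. To our knowledge, no global result of this kind was available for delayed optimal control. The main step shows that the extremals, for all delays on the homotopy and all prices in a finite-dimensional family, lie in a single bi-Lipschitz chart. A covering argument then replaces Sard's theorem.

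Several tools are borrowed. Connected sets of solutions come from degree theory [10], and level sets of Lipschitz maps are studied in [1]. The chart adapts Minty's parametrization of monotone graphs [18]. Quadratic growth of the Hamiltonian in $L^1$ is a familiar stability condition [20]. For nonconvex problems we obtain it by averaging along irregular curves, an idea from [12]. The estimate on optimal extremals is related to the stability of randomly perturbed minimizers in online learning [21].

Section 2 states the results and the algorithm. Section 3 gives two examples that delimit them. The remaining proofs are in the appendices.

## 2. Global Convergence Theorems for $(\mathbf{OCP})_\tau$

Fix target delays $\bar\tau\in[0,T)^2$, commensurate or not, and put $\tau=s\bar\tau$ for $s\in[0,1]$.

### 2.1. Main Results

**Common assumptions:**

- $(A_1)$ The history $\phi^1$ is Lipschitz, $\phi^2$ is measurable, and $\xi$ is continuous.
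- $(A_2)$ The functions $f_i,f_i^0,g,\psi$ are $C^1$. They and their first derivatives are bounded and Lipschitz, the control ranging over the convex hull of $\Omega$.

**In case of a strongly convex control cost:**

- $(B_1)$ The set $\Omega$ is convex and $f_1,f_2$ are affine in the control. The functions $f_2^0$ and $f_1^0-c|u|^2$ are convex in the control, for some $c>0$.

**In case of a general nonlinear problem:**

- $(B_2)$ The price $\xi$ is a *dither*: for every interval $J\subset[0,T]$, the image under $\xi$ of Lebesgue measure on $J$ has a density $\ell_J\in C^2(\mathbb R^m)$, and $\sup_{|J|\le\delta}\|\ell_J\|_{C^2}\to0$ as $\delta\to0$.

**In case of a bang-bang problem:**

- $(C)$ One has $\Omega=[-1,1]^m$ and $k=0$. The functions $f_i,f_i^0$ are affine in the control, and $\dot\phi^1$, $\phi^2$ are Lipschitz.

The global bounds in $(A_2)$ are a normalization. If the data are $C^2$ and the trajectories stay in a fixed ball, one composes the state variables with a smooth compactly supported map equal to the identity on a larger ball. This preserves $(B_1)$ and $(C)$.

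Assumption $(B_2)$ puts no condition on $f_i$, $f_i^0$ or $\Omega$. By Fourier inversion, $\xi$ is a dither as soon as
$$
\Big|\int_Je^{i\langle b,\xi(t)\rangle}dt\Big|\le C|J|^{1/2}(1+|b|)^{-r}\quad\text{for all }J,\ b,\text{ and some }r>m+2 .
$$
This holds almost surely for fractional Brownian motion of Hurst index less than $1/(2m+4)$ [12, Theorem 1.4], and for a prevalent set of continuous functions [15]. Nonzero multiples of a dither are dithers, so $\xi$ can be arbitrarily small.

Divide $[0,T]$ into $N$ cells $I_j$ of length $\delta=T/N$, and let $d=nN$. We identify $\mathbb R^d$ with the $\mathbb R^n$-valued functions that are constant on each cell, and put $P_\sigma=[-\sigma,\sigma]^d$. Given $R>0$, let $Z(\eta,a)$ be the set of all $(s,x,p,\lambda,u)$ such that $s\in[0,1]$, $|\lambda|\le R$, and $(x,p,\lambda,u)$ is an extremal of $(\mathbf{OCP})_{s\bar\tau}$. When $k=0$ we write $Z(\eta)$; this set contains all the extremals of the homotopy. Lengths, and the one-dimensional Hausdorff measure $\mathcal H^1$, refer to the norm
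$$
|s|+\|(x,p)\|_\infty+|\lambda|+\|u\|_{L^1}.
$$

**Theorem 2.1.** *Assume $(A_1)$, $(A_2)$, and either $(B_1)$ or $(B_2)$. Fix $R>0$. For every large enough $N$ there is a constant $C$ such that the following hold.*

1. *One has $\int_{P_1\times\mathbb R^k}\mathcal H^1(Z(\eta,a))\,d\eta\,da\le C$.*
2. *For almost every $(\eta,a)\in P_1\times\mathbb R^k$, the set $Z(\eta,a)$ has finitely many points with $s=0$. Each of them is the origin of a rectifiable arc in $Z(\eta,a)$ that ends at $s=1$, at another point with $s=0$, or at a point with $|\lambda|=R$.*

*Suppose moreover that the final state is free.*

3. *For almost every $\eta\in P_1$, the set $Z(\eta)$ contains a rectifiable arc from $s=0$ to $s=1$.*
4. *Suppose that, for $\eta=0$, problems $(\mathbf{OCP})_0$ and $(\mathbf{OCP})_{\bar\tau}$ have at most countably many extremals. Then, for almost every $\eta\in P_1$, the homotopy with state price $s(1-s)\eta$ has an arc of extremals from $s=0$ to $s=1$.*
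5. *An optimal control exists for every $s\in[0,1]$ and $\eta\in P_1$. For almost every $\eta\in P_{1/4}$, it is unique for almost every $s$, and optimal extremals can be selected so as to have bounded variation on $s\in[0,1]$. For $\sigma\le1/4$, the mean of this variation over $\eta\in P_\sigma$ is at most $C/\sigma$.*

If the non-delayed problem has a single extremal, the arcs in statements 3 and 4 start from its optimal solution. In statement 4 the random price vanishes at both ends of the homotopy. In statement 2, dividing the multipliers by $|\lambda|=R$ gives the cost multiplier $-1/R$, so for large $R$ the last case means that the extremal is nearly abnormal. Conjugate points do not appear in the alternative.

For bang-bang problems, a smooth price can replace the dither unless singular arcs or chattering persist. We call an extremal *bang-bang* if each component of $u$ takes the values $\pm1$ and has finitely many switchings.

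**Theorem 2.2.** *Every neighborhood of $0$ in $C^\infty([0,T],\mathbb R^m)$ carries a probability measure with the following property. Assume $(A_1)$, $(A_2)$, $(C)$, and take $\eta=0$. Then, for almost every $\xi$, at least one of the following holds:*

- *$Z(0)$ contains an arc from $s=0$ to $s=1$, continuous for the uniform topology on $(x,p)$ and the weak star topology on $u$;*
- *uncountably many points of $Z(0)$ are not bang-bang.*

No bound on the number of switchings is assumed. Switchings may appear, merge, or be separated by exactly one delay.

The local theorem of [7] allows any continuous state history. The global theorem does not.

**Theorem 2.3.** *Let $\varpi$ be a concave modulus of continuity with $\varpi(r)/r\to\infty$ as $r\to0$. There is a problem with polynomial data, uniformly bounded trajectories and free final state, satisfying $(B_1)$, in which $\phi^1$ has modulus $\varpi$ and $\phi^2$ is continuous, with the following property. For all prices $\xi,\eta$ small enough in $L^\infty$, the extremals at $s=0$ and at $s=1$ are unique, but no continuous path of extremals joins them.*

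### 2.2. A Continuation Algorithm and Its Convergence

Let $k=0$. The arcs above need not be monotone in $s$, so an algorithm must be allowed to decrease the delays.

Section A.3 constructs a Lipschitz multiple shooting function $F:[0,1]\times Q\to\mathbb R^{2d}$. Its argument $z\in Q\subset\mathbb R^{2d}$ lists the unknown values of $x$ and $p$ at the nodes, and extremals correspond to solutions of $F(s,z)=(0,\eta)$. One evaluates $F$ by reading the retarded and advanced terms from the previous iterate, as suggested in [7]. With the node values held fixed, this iteration is a contraction for all $s\in[0,1]$.

We combine it with simplicial continuation [3], which was applied to non-delayed problems in [16].

**Algorithm 1.**

1. Draw $\eta$ uniformly in $P_\sigma$, with $0<\sigma\le1$. Choose a mesh $\varepsilon$ with $1/\varepsilon\in\mathbb N$.
2. Take Kuhn's triangulation of the cubic grid of mesh $\varepsilon$. Let $F_\varepsilon$ be the affine interpolant of $F$ on the simplices contained in $[0,1]\times Q$, evaluated only when needed.
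3. From a solution of $F_\varepsilon=(0,\eta)$ with $s=0$, follow the polygonal solution path from simplex to simplex, resolving degeneracies lexicographically.
4. If the path reaches $s=1$, return its endpoint. If it returns to $s=0$, restart from an unused solution with $s=0$.

**Corollary 2.4.** *Under the assumptions of Theorem 2.1 with $k=0$, there are $\varepsilon_0,C>0$ such that, for $\varepsilon\le\varepsilon_0$, Algorithm 1 reaches $s=1$ after visiting at most $C\sigma^{-d}\varepsilon^{-1}$ simplices on average. For almost every $\eta$, its starting points and its output lie within $C_\eta\varepsilon$ of the node values of exact extremals with price $\eta$, at $s=0$ and $s=1$ respectively.*

## 3. Analytical Examples

In both examples $T=1$ and the final state is free.

### 3.1. A State History That Is Not Lipschitz

We prove Theorem 2.3. The mechanism is the obstruction known from the mountain climbing problem [17], in which a plateau meets infinitely many oscillations. Here the delays create the oscillations at every level of an interval.

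Take $\bar\tau=(1/4,1/2)$, $\Omega=[-1,1]$, and $\phi^1=(\varphi,0,0)$ with $\varphi(0)=0$. The dynamics and the cost are
$$
\dot x_1=0,\qquad \dot x_2=x_1(t-\tau^1)\,u(t-\tau^2),\qquad \dot x_3=u,
$$
$$
\tfrac12\int_0^1u^2\,dt-\tfrac12x_3(1)^2-(x_2(1)-w_*)\,x_3(1).
$$
Since $\tau^1\le\tau^2$, the component $x_2$ does not depend on the control, and
$$
x_2(1)=w(s):=\int_{-s/4}^0\varphi(r)\,\phi^2(r-s/4)\,dr .
$$

**The histories.** Let $1=n_1<n_2<\cdots$ be integers and $\nu_j=16\pi n_j$. Put
$$
\varphi(r)=\mathbf 1_{[-1/8,0]}(r)\sum_{j\ge1}2^{-j-1}\varpi(1/\nu_j)\sin(\nu_jr),\qquad \phi^2(r)=\sum_{j\ge1}2^{-j}\sin(\nu_jr).
$$
Concavity gives $\varpi(1/\nu)\min(1,\nu r)\le\varpi(r)$, so $\varphi$ has modulus $\varpi$. By orthogonality, for $s\ge1/2$,
$$
w(s)=\sum_{j\ge1}b_j\cos(4\pi n_js),\qquad b_j=2^{-2j-5}\varpi(1/\nu_j).
$$
Let $w_j$ be the $j$-th partial sum. Since $\varpi(r)/r\to\infty$, we can choose $n_{j+1}\ge4j$ inductively so that
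$$
b_{j+1}\le b_j/10,\qquad b_{j+1}n_{j+1}\ge10\,j\operatorname{Lip}(w_j).
$$

Let $|\bar w|\le b_1/2$. Then $w_j(s_j)=\bar w$ for some $s_j\in[1/2,3/4]$. On $[s_j,s_j+j/n_{j+1}]$, the function $w-\bar w$ differs from $b_{j+1}\cos(4\pi n_{j+1}s)$ by at most $(\frac1{10}+\frac19)b_{j+1}$. This interval contains $2j$ periods of the cosine. Hence $w-\bar w$ has arbitrarily many sign changes.

**The extremals.** Take $w_*=b_1/4$ and $\|\xi\|_\infty+\|\eta\|_\infty<\frac14\min(1,b_1)$. Write $\xi(t)+\int_t^1\eta_3=\bar c+\tilde c(t)$, where $\tilde c$ has mean zero. Put $\bar w=w_*-\bar c\in(0,b_1/2)$ and $\bar u=x_3(1)=\int_0^1u$. The maximization condition reads
$$
u(t)=\operatorname{proj}_{[-1,1]}\big(\bar u+w(s)-\bar w+\tilde c(t)\big),\qquad|\tilde c|\le\tfrac12 .
$$
If $w(s)>\bar w$ and $\bar u<1/2$, then $u>\bar u+\tilde c$ almost everywhere, and integration gives a contradiction. Thus $\bar u\ge1/2$ when $w(s)>\bar w$. Likewise $\bar u\le-1/2$ when $w(s)<\bar w$. Along a path from $s=0$ to $s=1$, the number $x_3(1)$ would therefore cross $[-1/2,1/2]$ arbitrarily many times, which contradicts uniform continuity.

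Up to a constant, the cost equals
$$
\tfrac12\|u-\bar u\|_{L^2}^2-\int_0^1\tilde c\,u\,dt-(w(s)-\bar w)\,\bar u .
$$
It is convex, so the extremals are its minimizers. Two minimizers differ by a constant, which vanishes if $w(s)\ne\bar w$. Since $w(0)=0<\bar w<w(1)$, the extremals at both ends are unique. ∎

### 3.2. Turning Points

Take $\bar\tau=(1/2,0)$. Introduce a clock $\theta(t)=t$, also for $t\le0$, and a state $\vartheta$ with $\dot\vartheta=\theta(t)-\theta(t-\tau^1)$ and $\vartheta(0)=0$. Then $\vartheta(1)=s/2$, so a terminal cost may depend on $s$ in any smooth way.

First, replace $x_2(1)-w_*$ in Section 3.1 by a smooth function of $s$ with infinitely many sign changes. There is then no path for zero prices. Some perturbation is thus needed even for $C^\infty$ data and histories.

Next, take $\dot x_i=u_i\in[-3,3]$ and $x_i(0)=0$ for $1\le i\le m$, with cost
$$
\tfrac12\int_0^1|u|^2dt+\sum_i\Big(\tfrac14x_i(1)^4-x_i(1)^2-c_i(s)\,x_i(1)\Big),\qquad c_i(s)=\Big(1+\frac im\Big)(2s-1).
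$$
The extremal controls are the constants solving $u_i^3-u_i=c_i(s)$. Each equation defines an S-shaped curve, and the intervals of $s$ on which these curves have three branches are strictly nested. Each of the three branches of the outermost curve therefore carries all the folds of the remaining system. By induction, the extremals form a single arc. It passes through all $3^m$ points of $\{-1,0,1\}^m$ at $s=1/2$. Small prices only add small constants to the $c_i$, so this structure persists.

Turning points are therefore unavoidable, and the length can be exponential in the dimension. Moreover, when the arc first reaches a value of $s$ slightly above $1/2$, all the $u_i$ are negative, while the optimal ones are positive. Continuation delivers an extremal that need not be optimal.

## 4. Conclusions

For the problems of Theorem 2.1 with free final state, continuation reaches any prescribed delays smaller than the horizon, for almost every small price. Conjugate points and control constraints do not obstruct it, whereas a non-Lipschitz state history can. The optimal extremal may jump from one branch to another, but its total variation is finite.

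We have not proved that the arc is unique, and the constants may be large. Free final time remains open, as do singular arcs under smooth prices and the extension of statement 5 of Theorem 2.1 to terminal constraints.

## Appendix A. Proof of Theorem 2.1 and Corollary 2.4

We first reduce the extremal equations to a finite-dimensional Lipschitz equation. We then construct the chart and derive the statements from it. Constants denoted by $C_0$ are independent of $N$; those denoted by $C$ may depend on $N$. Coordinate vectors are denoted by $\iota_i$.

### A.1. Preliminaries

Write $e=(x,p)$, always with $x(0)=\phi^1(0)$, and extend $x$ and $u$ by their histories. Let $G_s(e,u)$ be the right-hand side of the differential equations (1), (3), without the term $-\eta$.

The $f_i$ are bounded. The adjoint equation is affine in present and future values of $p$, with bounded coefficients. Gronwall's lemma therefore gives a number $\rho>\|\phi^1\|_\infty+\sup(|\nabla g|+(R+1)|D\psi|)$ such that $|x|,|p|<\rho$ whenever
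$$
\dot e=\mu G_s(e,u)-(0,\eta),\qquad p(T)=\mu\,(D\psi^\top\lambda-\nabla g)(x(T)),\tag{5}
$$
with $\mu\in[0,1]$, $|\lambda|\le R+1$ and $\eta(t)\in[-1,1]^n$.

Let $M$ bound $\sqrt n+|G_s(e,u)|$ for $|x|,|p|\le\rho+1$. Take $N$ so large that $2M\delta\le1$. Call $e$ *tame* if $|x|,|p|\le\rho+1$ and $\operatorname{Lip}(e)\le(4\rho+1)/\delta$. Solutions of (5) are tame.

**Lemma A.1.** *Under $(A_1)$ and $(A_2)$, for tame $e,e'$ and controls $u,u'$,*
$$
\max_j\int_{I_j}|G_s(e,u)-G_s(e',u')|\le C_0\Big(\delta\|e-e'\|_\infty+\max_j\int_{I_j}|u-u'|\Big),\tag{6}
$$
$$
\sup_t\Big|\int_0^t\big(G_s(e,u)-G_{s'}(e,u)\big)\Big|\le C|s-s'|.\tag{7}
$$
*If $e$ and $e'$ solve (1), (3) for $(s,u)$ and $(s',u')$, with the same $\eta\in P_1$ and the same $\lambda$, $|\lambda|\le R+1$, then*
$$
\|e-e'\|_\infty\le C\big(|s-s'|+\|u-u'\|_{L^1}\big).\tag{8}
$$

*Proof.* Estimate (6) holds because the data are Lipschitz and a translate of a cell overlaps at most two cells.

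The primitive of $G_s(e,u)$ is a sum of integrals of terms $A(q(r),u(r))$ and $A(q(r),u(r-\tau^2))$, with $A$ bounded and Lipschitz. They are taken over $[0,t]$ or over $[\tau^1,\min(t+\tau^1,T)]$. In the terms of the second kind, use $r-\tau^2$ as the variable of integration. The delays then occur only in the limits of integration and in the arguments of the Lipschitz functions $t$, $x$, $p$. This proves (7), and uses that $\phi^1$ is Lipschitz.

Estimate (8) follows from (7) and Gronwall's lemma, applied forward to $x$ and then backward to $p$. ∎

A *continuum* is a compact connected metric space. In a continuum of finite $\mathcal H^1$ measure, any two points are joined by a rectifiable arc [4, Section 4.4]. We also need the following variant.

**Lemma A.2.** *A continuum in which all but countably many points have a neighborhood of finite $\mathcal H^1$ measure is arcwise connected.*

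*Proof.* A locally connected continuum is arcwise connected [19, Chapter 8]. Any other continuum contains pairwise disjoint continua $K_j$ that converge in the Hausdorff metric to a continuum $K$ with more than one point [19, Chapter 5].

Since $K$ is uncountable, it contains the center of a ball of finite measure. We may take its radius $2r$ smaller than $\operatorname{diam}(K)/4$. For large $j$, the set $K_j$ meets both the concentric ball of radius $r$ and the complement of the larger ball. It therefore has measure at least $r$ in the larger ball. The $K_j$ are disjoint, so this is impossible. ∎

### A.2. Growth of the Hamiltonian

For tame $e$, define $h$ by (4) and put $\gamma(t,v)=\max_\Omega h(t,\cdot)-h(t,v)$.

**Lemma A.3.** *Under $(B_1)$ or $(B_2)$, there are numbers $\omega=\omega_N\to0$ with the following property. For every $s$ and every tame $e$, the function $h(t,\cdot)$ has a unique maximizer $U_s(e)(t)$ for almost every $t$. For every cell $I$ and every control $v$,*
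$$
\Big(\int_I|v-U_s(e)|\Big)^2\le\omega\int_I\gamma(t,v(t))\,dt.\tag{9}
$$

*Proof.* Under $(B_1)$, strong concavity gives $\gamma(t,v)\ge c|v-U_s(e)(t)|^2$, and we take $\omega=\delta/c$.

Assume $(B_2)$, and put $\kappa=\delta+\sup_{|J|\le\delta}\|\ell_J\|_{C^2}$. Write $h=h^0+\langle\xi,\cdot\rangle$ and
$$
\mathcal M(t,b)=\max_{v\in\Omega}\big(h^0(t,v)+\langle b,v\rangle\big).
$$
For $0<\epsilon\le1$, let $D_i$ be the centered second difference in $b$ with step $\epsilon\iota_i$. Let $u$ be any measurable selection of maximizers. Test one of the two maxima $\mathcal M(t,\xi(t)\pm\epsilon\iota_i)$ with $v(t)$ and the other with $u(t)$. This gives
$$
\epsilon|v_i(t)-u_i(t)|\le\gamma(t,v(t))+D_i\mathcal M(t,\xi(t)).\tag{10}
$$

Since $e$ is tame, the map $t\mapsto h^0(t,\cdot)\in C(\Omega)$ has supremum and total variation at most $C_0$ on $I$. Suppose first that it is a step function with jumps at $r_1<r_2<\cdots$. Let $\mathcal M_0,\mathcal M_1,\dots$ be the successive values of $\mathcal M(t,\cdot)$. Summation by parts in $t$ and the symmetry of $D_i$ give
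$$
\int_ID_i\mathcal M(t,\xi(t))\,dt=\int\mathcal M_0\,D_i\ell_I\,db+\sum_{l\ge1}\int(\mathcal M_l-\mathcal M_{l-1})\,D_i\ell_{I\cap[r_l,T]}\,db .
$$
The functions $D_i\ell_J$ are bounded by $\kappa\epsilon^2$ and supported in a fixed ball. Also, $|\mathcal M_l-\mathcal M_{l-1}|$ is at most the norm of the jump of $h^0$. The integral is therefore at most $C_0\kappa\epsilon^2$. Uniform approximation by step functions, without increase of variation, extends this bound to $h^0$ itself.

Integrating (10) and summing over $i$, we obtain
$$
\epsilon\int_I|v-u|\le m\int_I\gamma+C_0\kappa\epsilon^2,
$$
where we may assume $C_0\ge\operatorname{diam}\Omega$. The choice $\epsilon=\int_I|v-u|/(2C_0\kappa)\le1$ gives (9) with $\omega=4mC_0\kappa$. In particular, any two measurable selections of maximizers agree almost everywhere, which proves uniqueness. ∎

Let $u,u'$ maximize two such functions $h,h'$. Suppose that $h(t,\cdot)-h'(t,\cdot)$ is $\theta$-Lipschitz for $t$ in a measurable set $E\subset I_j$. Then $\gamma(t,u')\le\theta|u-u'|$ on $E$. Applying (9) to the control equal to $u'$ on $E$ and to $u$ elsewhere gives $\int_E|u-u'|\le\omega\theta$. Since $\partial_uH_i$ is Lipschitz in $q$, it follows that
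$$
\max_j\int_{I_j}|U_s(e)-U_s(e')|\le C_0\,\omega\|e-e'\|_\infty,\qquad\|U_s(e)-U_{s'}(e)\|_{L^1}\le C|s-s'|.\tag{11}
$$
For the second estimate, we first remove the interval between $T-s\bar\tau^2$ and $T-s'\bar\tau^2$, whose length is at most $T|s-s'|$.

### A.3. The Shooting Function

Let $Q\subset\mathbb R^{2d+k}$ be the set of
$$
z=(x_1,\dots,x_N,\,p_0,\dots,p_{N-1},\,\lambda),\qquad|x_j|,|p_j|\le\rho,\quad|\lambda|\le R+1 .
$$
Put $x_0=\phi^1(0)$ and $p_N=D\psi(x_N)^\top\lambda-\nabla g(x_N)$. Let $e_z$ be the piecewise affine function with values $(x_j,p_j)$ at the nodes $j\delta$. Let $\mathcal B$ be the set of $2M$-Lipschitz functions that vanish at the nodes. It is complete for the uniform norm, and $e=e_z+b$ is tame for every $b\in\mathcal B$.

For such $e$, put $G=G_s(e,U_s(e))$. On $I_j=[(j-1)\delta,j\delta]$, define
$$
(\mathcal Tb)(t)=\int_{(j-1)\delta}^tG-\frac{t-(j-1)\delta}{\delta}\int_{I_j}G .
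$$
Then $\mathcal T$ maps $\mathcal B$ into itself. By (6) and (11), its Lipschitz constant is at most $C_0(\delta+\omega)$, which is less than $1/2$ for large $N$. By (6), (7) and (11), it is also Lipschitz in $(s,z)$.

The fixed point defines $e(s,z)$ and $u(s,z)=U_s(e(s,z))$. These are Lipschitz in $(s,z)$, with values in $C^0$ and $L^1$. They satisfy
$$
\dot e=G_s(e,u)+(\zeta,-\eta)\tag{12}
$$
for unique step functions $\zeta,\eta\in\mathbb R^d$, which are also Lipschitz in $(s,z)$. Put $a=\psi(x_N)$ and
$$
F(s,z)=(\zeta,\eta,a).
$$
A solution of $F(s,z)=(0,\eta,a)$ is an extremal. Conversely, an extremal with $\eta\in P_1$ and $|\lambda|\le R+1$ satisfies $|x|,|p|<\rho$ by (5), and it is the fixed point associated with its own node values. This correspondence is bi-Lipschitz, so we regard $Z(\eta,a)$ as a compact subset of $[0,1]\times\operatorname{int}Q$.

### A.4. A Global Chart

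Let $X\in\mathbb R^d$ have components $X_j=\int_{I_j}x\,dt$, so that $\int_0^T\langle\eta,x\rangle\,dt=\langle\eta,X\rangle$.

**Lemma A.4.** *For large $N$ there is $K>0$ such that the map*
$$
\Lambda(s,z)=(s,\ \zeta,\ \eta+KX,\ \lambda)
$$
*is bi-Lipschitz from $[0,1]\times Q$ onto its image.*

*Proof.* The map is Lipschitz and preserves $s$. It therefore suffices to prove $|\Delta z|\le C|\Delta\Lambda|$ for two points $z,z'$ with the same $s$. Here $\Delta$ denotes the primed quantity minus the unprimed one. Put
$$
\alpha_j=\int_{I_j}|\Delta u|,\qquad\beta_j=\sup_{I_j}|\Delta x|,
$$
and let $|\alpha|,|\beta|$ be the Euclidean norms of these vectors.

We have $\beta_j\le|\Delta X_j|/\delta+\int_{I_j}|\Delta\dot x|$. A translated cell overlaps at most two cells, so (12) gives
$$
|\beta|\le|\Delta X|/\delta+C_0(|\alpha|+\delta|\beta|)+\delta|\Delta\zeta| .
$$
For large $N$ it follows that
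$$
|\beta|\le C_0\big(|\Delta X|/\delta+|\alpha|+|\Delta\zeta|\big).\tag{13}
$$

Let $\mathcal L$ be the expression (2) without the term in $\eta$, evaluated on $(x,u)$. For both points, write the running cost $f_1^0+f_2^0$ as $\langle p,\dot x-\zeta\rangle-H$, using the same unprimed $p$. In the increment of $H$, first change the controls, then expand in the states. Up to a remainder, $\Delta\mathcal L$ equals
$$
\Delta g+\Gamma+\int_0^T\Big(\langle p,\Delta\dot x-\Delta\zeta\rangle-\partial_xH[t]\,\Delta x(t)-\partial_yH[t]\,\Delta x(t-\tau^1)\Big)dt,
$$
where $\Gamma=\int_0^T\big(h(t,u)-h(t,u')\big)dt$. With $r(t)=|\Delta x(t)|+|\Delta x(t-\tau^1)|$, the remainder is at most
$$
C_0\int_0^Tr(t)\big(r(t)+|\Delta u(t)|+|\Delta u(t-\tau^2)|\big)dt\le C_0(|\alpha|^2+|\beta|^2).
$$
Integrate $\langle p,\Delta\dot x\rangle$ by parts and use (3). Since $\Delta g+\langle p(T),\Delta x(T)\rangle=\langle\lambda,\Delta a\rangle+O(\beta_N^2)$, we obtain
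$$
\Big|\Delta\mathcal L-\Gamma-\langle\lambda,\Delta a\rangle-\langle\eta,\Delta X\rangle+\int_0^T\langle p,\Delta\zeta\rangle\,dt\Big|\le C_0(|\alpha|^2+|\beta|^2).\tag{14}
$$
The constant depends on neither $\eta$ nor $\zeta$, because $x$, $p$ and $\lambda$ are bounded on $Q$ independently of $N$.

Exchange the two points and add the two relations, so that $\mathcal L$ cancels. By (9), $\Gamma\ge|\alpha|^2/\omega$, and the corresponding primed quantity is nonnegative. Using (13), we get
$$
\frac{|\alpha|^2}{\omega}\le\langle\Delta\eta,\Delta X\rangle+\langle\Delta\lambda,\Delta a\rangle-\int_0^T\langle\Delta p,\Delta\zeta\rangle\,dt+C_1\Big(|\alpha|^2+\frac{|\Delta X|^2}{\delta^2}+|\Delta\zeta|^2\Big),
$$
with $C_1$ independent of $N$. Fix $N$ so large that $1/\omega\ge C_1+1$, and put $K=1+C_1/\delta^2$. The quantities $\Delta X,\Delta a,\Delta p,\Delta\zeta$ are all $O(|\Delta z|)$. Hence
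$$
|\alpha|^2+|\Delta X|^2\le C\,|\Delta\Lambda|\,|\Delta z|.\tag{15}
$$

Backward Gronwall estimates in (3) give $\|\Delta p\|_\infty\le C(|\beta|+|\alpha|+|\Delta\eta|+|\Delta\lambda|)$. Also $|\Delta\eta|\le|\Delta\Lambda|+K|\Delta X|$. Together with (13) and (15), this yields
$$
|\Delta z|\le C\big(|\alpha|+|\Delta X|+|\Delta\Lambda|\big)\le C\big(|\Delta\Lambda|^{1/2}|\Delta z|^{1/2}+|\Delta\Lambda|\big),
$$
and the claim follows. ∎

Extend $F$ and $X$ to $s\in\mathbb R$, constant in $s$ on each side of $[0,1]$. By invariance of domain, $\Lambda(\mathbb R\times\operatorname{int}Q)$ is open. Its slice $\zeta=0$ is a set $W$, open in $\mathbb R\times\mathbb R^{d+k}$. We define the Lipschitz map $\hat F:W\to\mathbb R^{d+k}$ by
$$
F\big(\Lambda^{-1}(s,0,w)\big)=\big(0,\hat F(s,w)\big).
$$

### A.5. Length and Arcs of Extremals

**Statement 1.** Write $\pi=(\eta,a)$ and fix $L>0$. For $\varepsilon\le1$, let $n_\varepsilon(\pi)$ be the number of closed grid cubes of side $\varepsilon$ that contain a point of $[0,1]\times Q$ at which $|F-(0,\pi)|\le L\varepsilon$.

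The map $\Lambda$ sends $\{|\zeta|\le L\varepsilon\}$ into the $L\varepsilon$-neighborhood of a bounded part of a subspace of dimension $1+d+k$. By Lemma A.4, the set $\{|\zeta|\le L\varepsilon\}$ therefore meets at most $C\varepsilon^{-1-d-k}$ cubes. Since $F$ is Lipschitz, each cube is counted only for $\pi$ in a set of diameter $C\varepsilon$. Hence
$$
\int_{\mathbb R^{d+k}}n_\varepsilon(\pi)\,d\pi\le C/\varepsilon.\tag{16}
$$
As $\mathcal H^1(Z(\pi))\le C\liminf_{\varepsilon\to0}\varepsilon\,n_\varepsilon(\pi)$, Fatou's lemma proves the statement.

**Statement 2.** We apply Rademacher's theorem and the area formula [14]. For almost every $\pi$, at every solution of $\hat F(0,w)=\pi$, the map $\hat F(0,\cdot)$ has an invertible derivative and $|\lambda|\ne R$. Each such solution is isolated and has local degree $\pm1$. By compactness, $Z(\pi)$ contains finitely many of them. Assume also that $Z(\pi)$ has finite length.

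Fix one of these solutions. Let $B\subset Z(\pi)$ be the closed set of the endpoints allowed in the statement, and suppose that the connected component of our solution misses $B$. Then this component lies in a subset $Z_1$ of $Z(\pi)$ that is relatively open and closed and disjoint from $B$.

Since $|\lambda|<R$ on the compact set $Z_1$, a small neighborhood of $Z_1$ in $W\cap\{0\le s\le1\}$ contains no other solution of $\hat F=\pi$ in its closure. The degree of $\hat F(s,\cdot)-\pi$ on the sections of this neighborhood is independent of $s$. It equals $\pm1$ at $s=0$ and $0$ at $s=1$, a contradiction. The component thus meets $B$, and it contains the required arc because it has finite length.

**Statement 3.** Let $k=0$ and $\eta\in P_1$. Repeat the construction of Section A.3 with $G$ and $p_N$ multiplied by $\mu\in[0,1]$, keeping the feedback $U_s$. This deforms $F$ continuously. By (5), no solution of $F=(0,\eta)$ meets $\partial Q$ during the deformation. For $\mu=0$ the map is
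$$
z\mapsto\delta^{-1}\big(x_j-x_{j-1},\ p_{j-1}-p_j\big)_{1\le j\le N},
$$
an affine isomorphism that takes the value $(0,\eta)$ inside $Q$. Therefore
$$
\deg\big(F(s,\cdot),\operatorname{int}Q,(0,\eta)\big)=\pm1.\tag{17}
$$

When the degree is nonzero and no solution lies on the boundary, the continuation principle of Leray, Schauder and Browder [10] provides a continuum of solutions meeting both $s=0$ and $s=1$. Such a continuum thus exists for every $\eta\in P_1$, and also for every continuous price path $s\mapsto\eta(s)\in P_1$. Statement 1 makes its length finite for almost every constant $\eta$, which gives the arc.

**Statement 4.** Take the continuum for the price $s(1-s)\eta$. Its part with $1/j\le s\le1-1/j$ lies in the level set $\eta$ of $\hat F/(s(1-s))$. This is a Lipschitz map from a bounded subset of $\mathbb R^{1+d}$ to $\mathbb R^d$. By the coarea formula [14], for almost every $\eta$ these parts have finite length for all $j$. The points with $s\in\{0,1\}$ are countable by assumption, so Lemma A.2 applies.

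### A.6. Variation of the Optimal Extremal

We prove statement 5. Let $J_{s,\eta}$ denote the cost (2).

**Existence.** Allow relaxed controls $\nu=(\nu_t)$, that is, measurable families of probability measures on $\Omega$ [23]. Since the two controls enter additively, the integrands in (1)–(3) are affine in $\nu$. The relaxed minimum is attained, by weak star compactness. The bound $\rho$ remains valid. So does (8), with $\|u-u'\|_{L^1}$ replaced by the integral of the total variation distance.

Let $\nu^\theta=(1-\theta)\nu^0+\theta\nu^1$, and let $h^\theta$ be the function (4) formed with the state and adjoint vector of $\nu^\theta$. The computation leading to (14) did not use maximality. Applied to $\nu^\theta$ and $\nu^{\theta'}$, it has remainder $O(|\theta-\theta'|^2)$. Hence
$$
\frac{d}{d\theta}J_{s,\eta}(\nu^\theta)=\int_0^T\!\!\int_\Omega h^\theta(t,v)\,(\nu^0_t-\nu^1_t)(dv)\,dt.\tag{18}
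$$
A relaxed minimizer is therefore concentrated on the maximizers of its own function $h$. By Lemma A.3, it is an ordinary control and defines an extremal.

**Comparison of two optima.** Let $u$ and $u'$ be optimal for $(s,\eta)$ and $(s',\eta')$, and put $r=|s-s'|$. Let $I_*$ be the interval between $T-s\bar\tau^2$ and $T-s'\bar\tau^2$. Define
$$
(v,v')=(u',u)\ \text{ outside } I_*,\qquad (v,v')=(u,u')\ \text{ on } I_* .
$$
Apply (18), with the same price $\eta$, to the segment from $u$ to $v$ at $s$ and to the segment from $v'$ to $u'$ at $s'$. Both segments are stationary on $I_*$, and they coincide outside it. By (8), their states and adjoint vectors differ by $O(r)$. Outside $I_*$, the difference of their functions $h^\theta$ is thus $Cr$-Lipschitz in the control. Consequently
$$
0\le J_{s,\eta}(v)-J_{s,\eta}(u)\le J_{s',\eta}(u')-J_{s',\eta}(v')+Cr\|\Delta u\|_{L^1}.
$$
Now $J_{s',\eta}=J_{s',\eta'}+\langle\Delta\eta,X\rangle$, and $u'$ minimizes $J_{s',\eta'}$. By (8), the vector $X$ of $(s',v')$ differs from that of $(s,u)$ by $O(r)$. Finally, by Lemma A.4,
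$$
\text{the distance between the two extremals is at most } C\big(r+|\Delta\eta|+|\Delta X|\big).\tag{19}
$$
Combining these facts gives
$$
\langle\Delta\eta,\Delta X\rangle\ge-C_2\,r\,\big(r+|\Delta\eta|+|\Delta X|\big).\tag{20}
$$

**Averaging.** The value $V(s,\eta)=\min J_{s,\eta}$ is concave and uniformly Lipschitz in $\eta$. At a point of differentiability in $\operatorname{int}P_1$, every optimal solution has $X=X(s,\eta):=-\nabla_\eta V$, so the optimal extremal is unique by (19). Fubini's theorem gives the uniqueness assertion.

Fix $s,s'$ so close that $r'=2C_2\sqrt d\,r\le\sigma$. For $b\in\{\pm\iota_i\}$ and almost every $\eta\in P_\sigma$, put
$$
Y=X(s',\eta)-X(s,\eta),\qquad Y_b=X(s,\eta+r'b)-X(s,\eta).
$$
Inequality (20) for the pairs $(s',\eta)$ and $(s,\eta+r'b)$ gives
$$
\langle b,Y\rangle\le|Y_b|+\frac1{2\sqrt d}\big(r+r'+|Y|+|Y_b|\big).
$$
For some $b$ the left-hand side is at least $|Y|/\sqrt d$. Hence $|Y|\le C(r+\sum_b|Y_b|)$.

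The matrix measure $-D^2_\eta V$ is nonnegative, so its mass is controlled by that of its trace. Testing the trace against a cutoff supported in $P_{3\sigma}$ shows that its mass on $P_{2\sigma}$ is at most $C\sigma^{d-1}$. Therefore $\int_{P_\sigma}|Y_b|\,d\eta\le Cr\sigma^{d-1}$. By (19), the mean over $P_\sigma$ of the distance between the optimal extremals at $s$ and $s'$ is at most $C|s-s'|/\sigma$.

Sum this bound over the dyadic partitions of $[0,1]$ and use monotone convergence. The variation of the optimal extremal over the dyadic numbers has mean at most $C/\sigma$. When this variation is finite, extend the extremal to all $s$ by right limits. These limits are optimal extremals by continuity, and the variation does not increase. Theorem 2.1 is proved. ∎

### A.7. Convergence of the Algorithm

We have $|F_\varepsilon-F|\le C\varepsilon$. By compactness, $|F-(0,\eta)|$ has a positive lower bound near $[0,1]\times\partial Q$, uniformly in $\eta\in P_1$.

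For small $\varepsilon$, the lexicographically perturbed solution set of $F_\varepsilon=(0,\eta)$ therefore consists of disjoint polygonal loops and arcs, with all endpoints at $s=0$ or $s=1$ [3]. By (17), the number of endpoints at $s=0$ is odd, so some arc joins $s=0$ to $s=1$. Every visited simplex lies in a cube counted by $n_\varepsilon(\eta)$, for a suitable $L$. The bound on the mean follows from (16).

Let $s\in\{0,1\}$. For almost every $\eta$, the map $\hat F(s,\cdot)$ has an invertible derivative at each of the finitely many solutions $w_*$ of $\hat F(s,\cdot)=\eta$. If $\Lambda(s,z)=(s,\zeta,w)$ is close to $(s,0,w_*)$, then
$$
|w-w_*|\le C_\eta|\hat F(s,w)-\eta|\le C_\eta'\,|F(s,z)-(0,\eta)|.
$$
By Lemma A.4 and compactness, the distance from any $z\in Q$ to the solution set is thus at most a constant times $|F(s,z)-(0,\eta)|$. This residual is $O(\varepsilon)$ along the polygonal paths, which proves Corollary 2.4. ∎

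## Appendix B. Proof of Theorem 2.2

We use the distance
$$
|s-s'|+\|e-e'\|_\infty+\sup_t\Big|\int_0^t(u-u')\Big| .
$$
For this distance, the set of all solutions $(s,e,u)$ of (1), (3) with $\eta=0$ is compact, because these equations are affine in the controls. We construct a continuum of extremals and then apply Lemma A.2.

### B.1. A Continuum of Extremals

Add $\epsilon|u|^2$ to $f_1^0$. Then $(B_1)$ holds, and equations (1), (3) are unchanged. The proof of statement 3 gives a continuum of extremals with $\eta=0$ that meets $s=0$ and $s=1$. As $\epsilon\to0$, a subsequence converges in the Hausdorff metric to a continuum $\mathcal C$ with the same property.

For the original cost, write $h(t,v)=h(t,0)+\langle S(t),v\rangle$, with switching function $S=\Phi+\xi$. The approximating extremals satisfy
$$
\int_0^T\langle S,u-v\rangle\,dt\ge-\epsilon mT\qquad\text{for every control }v .
$$
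Along a convergent sequence, $S$ converges in $L^1$ and $u$ converges weakly star. Hence $\mathcal C\subset Z(0)$.

### B.2. Regular Extremals

If $\tau^2>0$, call $[0,T-\tau^2]$ and $[T-\tau^2,T]$ the *phases*. Otherwise there is a single phase $[0,T]$. The function $S$ extends continuously to each closed phase.

The *type* of a bang-bang control is the list of the successive signs of each component in each phase. Let $\mathbf t=(t_1,\dots,t_r)$ be its switching times interior to the phases, where $t_l$ belongs to component $i(l)$. For a fixed type, $(e,u)$ is a Lipschitz function of $(s,\mathbf t)$ by (8), and this function does not depend on $\xi$. An extremal satisfies
$$
S_{i(l)}(t_l)=0,\qquad l=1,\dots,r.\tag{21}
$$

Let $\mathcal D=\{i\bar\tau^1+j\bar\tau^2:\ i,j\in\mathbb Z,\ |i|,|j|\le2\}$. Call $(s,\mathbf t)$ *nonresonant* if $s>0$ and
$$
t_l+s\vartheta\notin\{0,T\}\cup\{t_{l'}:l'\ne l\}\qquad\text{for all }l\text{ and all }\vartheta\in\mathcal D .
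$$
By (1) and (3), the derivative $\dot\Phi_i(t)$ involves only values of $e$, $u$ and $\dot\phi^1$ at the times $t+s\vartheta$. It is affine in the control values.

*The coefficient of $u_i(t)$ in $\dot\Phi_i(t)$ is zero.* To see this, regard the values $x(t'),p(t')$ at the distinct shifted times $t'\in(0,T)$ as independent variables. By (1), (3) and (4), the coefficient of $u_i(t)$ in $\dot x(t')$ is $\partial\Phi_i(t)/\partial p(t')$. Its coefficient in $\dot p(t')$ is $-\partial\Phi_i(t)/\partial x(t')$. These two contributions cancel in the chain rule.

At a nonresonant point, every other control value occurring in $\dot\Phi_{i(l)}$ near $t_l$ is either locally constant or a value of $\phi^2$. Hence $S_{i(l)}$ is $C^1$ near $t_l$, and $\dot S_{i(l)}(t_l)$ is locally Lipschitz in $(s,\mathbf t)$.

Call a bang-bang extremal *regular* if:

- it is nonresonant;
- $\dot S_{i(l)}(t_l)\ne0$ for every $l$;
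- on the closed phases, each $S_i$ vanishes only at the times $t_l$ with $i(l)=i$.

*Every extremal close enough to a regular one is bang-bang, of the same type, and has nearby switching times.* Indeed, its switching function is uniformly close to $S$ on the slightly displaced phases. This fixes its signs outside small neighborhoods of the $t_l$. Near $t_l$, nonresonance and the cancellation above show that the derivative of its component $i(l)$ involves only history values and control values already fixed in this way. That derivative is therefore close to $\dot S_{i(l)}(t_l)\neq0$, and there is exactly one zero near $t_l$.

### B.3. The Random Price

For each nondegenerate closed interval $J$ with rational endpoints, choose a smooth function $\chi_J$ equal to $1$ on $J$ and supported in the concentric interval $2J$. Enumerate the functions $\chi_J\iota_i$ and $t\chi_J\iota_i$ as $(\xi^j)$. Let
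$$
\xi=\sum_jc_j\,\xi^j,
$$
where the $c_j$ are independent and uniform on nontrivial intervals centered at $0$. We take these intervals so small that the sum always converges in $C^\infty$ and lies in the prescribed neighborhood.

Fix a type and work near a point $(s,\mathbf t)$. Choose intervals $J_l$ containing $t_l$ in their interior, so that the intervals $2J_l$ of any one component are disjoint. Freeze all coefficients except the vector $c\in\mathbb R^r$ of those multiplying the functions $\chi_{J_l}\iota_{i(l)}$. On a small compact rational box, (21) becomes
$$
\Theta(s,\mathbf t)=c,
$$
with $\Theta$ Lipschitz. There are $r+1$ unknowns and $r$ equations. By the coarea formula and Fubini's theorem, the solution set almost surely has finite length.

Each failure of regularity gives a system of the same form with as many equations as unknowns:

- **Resonance, or $s=0$.** The point $(s,\mathbf t)$ lies in one of finitely many hyperplanes, which leaves $r$ unknowns.
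- **A vanishing derivative at a nonresonant $t_l$.** Also free the coefficient $c'$ of $t\chi_{J_l}\iota_{i(l)}$. The equation $\dot S_{i(l)}(t_l)=0$ gives $c'$ as a Lipschitz function of $(s,\mathbf t)$, and (21) then does the same for $c$.
- **An additional zero $t_*$ of $S_i$ in a closed phase.** Choose $J$ containing $t_*$ in its interior, and shrink the intervals so that $2J$ is disjoint from the $2J_l$ of component $i$. On the intersection of $J$ with that phase, $u_i$ is constant and the minimum of $u_iS_i$ is zero. This gives the coefficient of $\chi_J\iota_i$ as a Lipschitz function of $(s,\mathbf t)$.

By the area formula and Fubini's theorem, each of these systems almost surely has finitely many solutions. There are only countably many choices of types, boxes and intervals.

Almost surely, therefore, at most countably many bang-bang extremals are not regular. By Section B.2, every regular extremal has a neighborhood of finite length in $Z(0)$. If at most countably many extremals fail to be bang-bang, Lemma A.2 applies to $\mathcal C$ and gives an arc from $s=0$ to $s=1$. ∎
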